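# Sharp Limits on Averaging Multivariate Distributional Outcomes in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal analyses of wearable data represent each outcome as a distribution and estimate effects by averaging distributions within treatment groups. For one channel, averaging quantile functions reduces noise, limits the influence of each unit, and fits the group optimally. We show that these guarantees have no assumption-free counterpart for three or more channels, however the average is defined. In the 2-Wasserstein distance, we prove three results. (i) No notion of population center can be estimated from $K$ units with worst-case error below the population's diameter, an error that a single unit already achieves. (ii) Every averaging rule gives some unit influence at least $1/\sqrt K$, compared with $1/K$ in one dimension. (iii) For even $K$, any rule that approximates the barycenter objective within a factor below 2 can turn negligible individual effects into a substantial average effect. All three constants are sharp. The first two results extend to every $p$-Wasserstein distance with $1<p<\infty$.

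## 1 INTRODUCTION

Wearable devices rarely record one quantity. An accelerometer has three axes, and a glucose monitor may be worn together with heart rate and activity sensors. A treatment can change how these channels vary together while leaving each channel's own distribution unchanged. The natural outcome for a patient is then the joint distribution of their readings.

For a single channel, Lin et al. (2023) define treatment effects by averaging quantile functions. Katta et al. (2024) build on this idea to develop ADD MALTS, which matches each patient to $K$ similar patients in each arm and contrasts the two averages. Their analysis depends on the linearity of quantile functions, and they name multidimensional distributions as a direction for future work.

That extension needs a replacement for the quantile average. The Wasserstein barycenter is the obvious candidate, but in several dimensions it can be nonunique and discontinuous. One might hope to repair it by regularizing, by linearizing, or by changing the estimand. We ask whether any such repair can recover the one-dimensional guarantees.

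Consider a randomized trial with $K$ patients per arm and no treatment effect. With one channel, the root mean squared distance between the two arms' averages is at most $1/\sqrt K$ times the largest distance between two patients. **With three channels, for every averaging rule and every $K$, there is a population in which the two averages are essentially as far apart as its two most dissimilar patients.**

**Contributions.** We prove a minimax lower bound that covers every definition of a population center and every estimator (Theorem 1). We characterize exactly how influence can be divided among the members of a matched group (Theorem 2). We find the threshold at which fit becomes incompatible with stability (Theorem 3). In each case the limit is attained by the most naive method, which pools all readings. As consequences, there is no Lipschitz substitute for the quantile representation and no Lipschitz choice of approximately optimal transport plans.

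## 2 BACKGROUND

This section defines the distance, the estimands, and the one-dimensional benchmark.

**Wasserstein Space.** Fix $1<p<\infty$. Outcomes belong to the set $\mathcal P$ of probability measures on $[0,1]^d$. Averages and estimates may lie in the larger set $\mathcal P^+$ of probability measures on $\mathbb R^d$ with finite $p$th moment. For a real random variable, write $\|Z\|=(\mathbb E|Z|^p)^{1/p}$. The $p$-Wasserstein distance is
$$W(F,G)=\min_{Z\sim F,\;Z'\sim G}\big(\mathbb E|Z-Z'|^p\big)^{1/p}.$$
Mixing optimal couplings shows that, for probability weights $\alpha_i$,
$$W^p\Big(\sum_i\alpha_iF_i,\sum_i\alpha_iG_i\Big)\le\sum_i\alpha_iW^p(F_i,G_i).\tag{1}$$

**Populations, Centers, and Averages.** A *population* $\Pi$ is a finitely supported law on $\mathcal P$. It may be the law of a potential outcome in a trial, or its conditional law at one covariate value. The *members* of $\Pi$ are its support points, and $\operatorname{diam}\Pi$ is the largest distance between two members.

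A *center* is any map $\Pi\mapsto\mathbb B[\Pi]\in\mathcal P^+$. An *estimator* $\hat{\mathbb B}$ is any $\mathcal P^+$-valued function, possibly randomized, of $K$ independent draws from $\Pi$. This is the best case for matching, since the matches are exact and each outcome is observed without error.

An *averaging rule* is any map $A:\mathcal P^K\to\mathcal P^+$ with $A(F,\dots,F)=F$. We do not require symmetry, continuity, or computability. *Pooling* is the rule $K^{-1}\sum_iF_i$, and the pooled center is the mixture $\int F\,d\Pi(F)$. For $p=2$, a rule has *fit ratio* $\kappa$ if every group $\mathbf F=(F_1,\dots,F_K)$ satisfies
$$\sum_iW^2(A(\mathbf F),F_i)\le\kappa\min_M\sum_iW^2(M,F_i).$$

**The One-Dimensional Benchmark.** When $d=1$ and $p=2$, quantile functions identify $\mathcal P$ with a convex subset of $L^2[0,1]$. The quantile average therefore has fit ratio 1. With $\mathbb B$ the barycenter, it also satisfies
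$$\mathbb E\,W^2(A(\mathbf F),\mathbb B[\Pi])\le\frac{(\operatorname{diam}\Pi)^2}{2K},\qquad W(A(\mathbf F),A(\mathbf G))\le\frac1K\sum_iW(F_i,G_i).\tag{2}$$
The first inequality says that averaging reduces noise. If $F_i$ and $G_i$ are unit $i$'s potential outcomes, the second says that the average effect is no larger than the mean size of the individual effects.

### 2.1 Related Literature

Causal estimands for outcomes in general metric spaces have been built from geodesics (Kurisu et al., 2024) and from distance profiles (Song and Zhang, 2026). Analogues of (2) hold in spaces of nonpositive curvature (Sturm, 2003), and Mendel and Naor (2013) study spaces with Lipschitz barycenter maps. Wasserstein space does not have nonpositive curvature when $d\ge2$.

For the Wasserstein barycenter (Agueh and Carlier, 2011), Le Gouic et al. (2023) prove a variance-over-$K$ rate when the transport maps are sufficiently regular. Carlier et al. (2024) prove Hölder stability under regularity conditions on the inputs. Alternatives include entropic barycenters (Chizat, 2023), which smooth even a group of identical inputs, and linearized transport (Wang et al., 2013), which is Hölder stable (Delalande and Mérigot, 2023). These works analyze particular averages. Our lower bounds apply to all averaging rules at once.

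The closest work is by Andoni et al. (2018). They show that every finite metric, raised to the power $1/p$, embeds almost isometrically in the $p$-Wasserstein space over $\mathbb R^3$. We borrow their device of passing an extra atom along chains of atoms, and part (a) of Lemma 1 is essentially their result. An embedding constrains only the inputs of an averaging rule, whose output can lie anywhere in Wasserstein space. Parts (b) and (c) of Lemma 1 supply the missing control over arbitrary outputs.

We also use the expansion of small balls in high-dimensional cubes, which underlies Nowak's (2007) examples of spaces without Property A. The fact that pooling has fit ratio 2 is known; see von Lindheim (2023).

## 3 METHODS

From here on, $d\ge3$. All proofs are in the supplement.

**Encoding a Graph in Sensor Readings.** We draw a graph in $\mathbb R^3$, place readings densely along its edges, and leave a small gap in the middle of each edge. Each vertex now has its own island of readings. The distribution $\mu_v$ consists of these readings and one extra reading at vertex $v$. Moving the extra mass within an island is nearly free, while crossing a gap has a fixed cost.

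An average can make a crossing cheaper only by placing mass inside the gap. We therefore summarize an arbitrary distribution $M$ by two vectors. The vector $m(M)$ records excess mass near each island, and $b(M)$ records mass in each gap.

For a graph $\Gamma=(V,E)$ and $u:V\to\mathbb R$, let $\partial u$ be the set of edges whose endpoints have different values of $u$. For $U\subseteq V$, let $\partial U=\partial\mathbf 1_U$. For $\beta\in\mathbb R^E$ and $E'\subseteq E$, let $|\beta|_{E'}=(\sum_{e\in E'}|\beta_e|^p)^{1/p}$.

**Lemma 1.** *Let $\Gamma$ be a finite connected graph with $|V|\ge2$, and let $0<\eta\le1/2$. Let $0<s\le(\eta/|V|)^{a_p}$, where $a_p$ is a sufficiently large constant depending only on $p$. There are distributions $\mu_v\in\mathcal P$ and maps $m:\mathcal P^+\to\mathbb R^V$ and $b:\mathcal P^+\to\mathbb R^E$ with the following properties, where $\bar W=W/s$ and $R(M)=\min_v\bar W(M,\mu_v)$.*

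*(a) $\operatorname{dist}_\Gamma(v,v')\le\bar W^p(\mu_v,\mu_{v'})\le(1+\eta)\operatorname{dist}_\Gamma(v,v')$.*

*(b) $m(\mu_v)=\mathbf 1_v$, $b(\mu_v)=0$, and $|b(M)-b(M')|_E\le\bar W(M,M')$. In particular, $|b(M)|_E\le R(M)$.*

*(c) If $u$ is 1-Lipschitz for $\operatorname{dist}_\Gamma$, then for all $M,M'\in\mathcal P^+$,*
$$|\langle u,m(M)-m(M')\rangle|^{1/p}\le\bar W(M,M')+|b(M)|_{\partial u}+|b(M')|_{\partial u}+\eta R(M)+\eta R(M').$$

**Hiding the Relevant Gaps.** We next choose graphs in which a method cannot find the gaps it needs to fill. In the first graph, a random cut separates a sample from its population, and neither of them predicts which edges are cut.

**Lemma 2.** *Let $K\ge1$ and $0<\eta\le1/2$. There is a connected graph with $\log|V|\le a_\eta K^2\log(2K)$, where $a_\eta$ depends only on $\eta$, and there are cliques $Q_x\ni x$ for $x\in V$, with the following property. Let $X$ be uniform on $V$. Given $X$, let $S=(V_1,\dots,V_K)$ be independent uniform draws from $Q_X$. Then there is a random set $U\subseteq V$ such that, for every edge $e$,*
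$$\mathbb P(V_1\notin U)\le\eta,\quad\mathbb P(X\in U)\le\eta,\quad\mathbb P(e\in\partial U\mid S)\le\eta,\quad\mathbb P(e\in\partial U\mid X)\le\eta.$$

The second graph is the hypercube. A geodesic of length $t$, divided into $J$ equal steps, has step lengths whose $p$th powers sum to $t^p/J^{p-1}$. The next lemma shows that a chain depending stably on its endpoints cannot make this sum appreciably smaller than $t^p$.

**Lemma 3.** *Let $J\ge1$ and $0<\delta\le1/2$. There are $n\ge1$, $t>0$, and $P_x,P'_x\in\mathcal P$ for $x\in\{0,1\}^n$ such that*
$$t\le W(P_x,P'_x)\le(1+\delta)t,\qquad \max\{W(P_x,P_y),W(P'_x,P'_y)\}\le\delta t$$
*whenever $x$ and $y$ differ in one coordinate. Moreover, let $x$ be uniform and let $y$ be a uniform neighbor of $x$. Every family of chains $P_x=M_{x,0},M_{x,1},\dots,M_{x,J}=P'_x$ in $\mathcal P^+$ satisfies*
$$t\le(1+\delta)\Big(\sum_{j=1}^J\|W(M_{x,j-1},M_{x,j})\|^p\Big)^{1/p}+4\sum_{j=1}^{J-1}\|W(M_{x,j},M_{y,j})\|.\tag{3}$$

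### 3.1 Theoretical Results

We begin with noise reduction. The analyst may know a bound $\sigma$ on the diameter and may tune both the center and the estimator to it. We ask only that the center be near the population it summarizes.

**Assumption 1.** *If $\operatorname{diam}\Pi\le\sigma$, then $W(\mathbb B[\Pi],F)\le C\sigma$ for every member $F$ of $\Pi$.*

The pooled center satisfies this with $C=1$, and every Wasserstein barycenter satisfies it with $C=2$.

**Theorem 1.** *For $C\ge1$ and $0<\varepsilon<1$, there is $a=a(p,C,\varepsilon)$ such that the following holds for all $K\ge1$ and $0<\sigma\le\exp(-aK^2\log(2K))$. For every center satisfying Assumption 1 and every estimator based on $K$ units,*
$$\sup_{\operatorname{diam}\Pi\le\sigma}\mathbb E\,W^p(\hat{\mathbb B},\mathbb B[\Pi])>(1-\varepsilon)\sigma^p.$$

By (1), reporting the first unit estimates the pooled center with risk at most $\sigma^p$. The constant is therefore sharp, and in the worst case the other $K-1$ units add nothing. The next corollary removes Assumption 1 and gives the statement about trials from the introduction.

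**Corollary 1.** *Let $K\ge1$ and $0<\varepsilon<1$.*

*(a) For every center with $\mathbb B[\delta_F]=F$ for all $F$, and every estimator, some population satisfies*
$$\mathbb E\,W^p(\hat{\mathbb B},\mathbb B[\Pi])>(1-\varepsilon)(\operatorname{diam}\Pi)^p.$$

*(b) For every averaging rule, some population satisfies*
$$\mathbb E\,W^p(A(\mathbf F),A(\mathbf G))>(1-\varepsilon)(\operatorname{diam}\Pi)^p,$$
*where $\mathbf F$ and $\mathbf G$ are independent samples of size $K$ from that population.*

We turn to the second inequality in (2).

**Theorem 2.** *Let $c_1,\dots,c_K\ge0$. There is an averaging rule satisfying*
$$W(A(\mathbf F),A(\mathbf G))\le\sum_ic_iW(F_i,G_i)\quad\text{for all }\mathbf F,\mathbf G\in\mathcal P^K$$
*if and only if $\sum_ic_i^p\ge1$.*

In one dimension the corresponding condition is $\sum_ic_i\ge1$. For $p=2$ and a group of 100 patients, the smallest possible common influence thus rises from 1% to 10%.

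An analyst might accept a large Lipschitz constant in exchange for a better fit than pooling. For even $K$, this trade is unavailable.

**Theorem 3.** *Let $p=2$, $K\ge2$, and $\kappa_K=K/\lceil K/2\rceil$, so that $\kappa_K=2$ for even $K$. Suppose $A$ has fit ratio $\kappa<\kappa_K$. For every $\delta>0$ there are groups $\mathbf F,\mathbf G$ with $\Delta=\max_{i,j}W(F_i,F_j)>0$ such that*
$$\max_iW(F_i,G_i)\le\delta\Delta,\qquad W(A(\mathbf F),A(\mathbf G))\ge\frac{1-\sqrt{\kappa/\kappa_K}}{5}\,\Delta.$$
*In contrast, pooling has fit ratio 2 and always satisfies $W(A(\mathbf F),A(\mathbf G))\le\max_iW(F_i,G_i)$.*

These results also rule out two natural routes to a multivariate method.

**Corollary 2.** *(a) There is no Lipschitz map $\Phi$ from $\mathcal P$ into a normed space that admits a Lipschitz map $\Psi:\operatorname{conv}\Phi(\mathcal P)\to\mathcal P^+$ with $\Psi(\Phi(F))=F$ for all $F$.*

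*(b) There is no constant $C$ and choice of couplings $\gamma_{F,G}$ of $F,G\in\mathcal P$ such that always*
$$\int|z-z'|^p\,d\gamma_{F,G}\le C^pW^p(F,G),\qquad W(\gamma_{F,G},\gamma_{F',G'})\le C\big(W(F,F')+W(G,G')\big).$$

*Remark 1.* Smoothness alone does not help. Lemmas 1 and 3 allow arbitrary outputs, so we may give a method distinct, arbitrarily close approximations of the finitely many $\mu_v$. The triangle inequality absorbs the difference. Theorems 1–3 therefore hold for outcomes in any dense subclass of $\mathcal P$, such as smooth positive densities.

*Remark 2.* Uniform density bounds do help. Suppose $p=2$ and all densities lie in $[1/\Lambda,\Lambda]$. Then $W$ is within a factor $\sqrt\Lambda$ of the Hilbertian $\dot H^{-1}$ distance (Loeper, 2006; Peyre, 2018). Pooling then estimates the pooled center with risk at most $\Lambda^2(\operatorname{diam}\Pi)^2/(2K)$.

## 4 CONCLUSION

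Quantile averaging provides noise reduction, limited influence, and a stable optimal fit without any assumptions on the outcomes. With three or more channels, no definition of the average does so. A multivariate matching method with these guarantees must restrict the outcome distributions or change the distance.

**Limitations and Future Directions.** We do not settle $d=2$, because our graphs cannot be drawn in the plane without crossings. We also leave open $p=1$ and the exact threshold in Theorem 3 for odd $K$.

Theorem 1 measures error relative to the variation between patients. On $\mathbb R^d$ it holds for every $\sigma$ by rescaling, but on the unit cube it requires very small $\sigma$. It does not exclude bounds stated in terms of the range of the readings, such as those of Katta et al. (2024). On the cube, it shows that $K$ must be at least of order $\sqrt{\log(1/\sigma)/\log\log(1/\sigma)}$ before averaging helps in the worst case. Finding the true order is an open problem.

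## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 43.

Andoni, A., Naor, A., and Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure*, 51.

Carlier, G., Delalande, A., and Mérigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. *Probability Theory and Related Fields*, 188.

Chizat, L. (2023). Doubly regularized entropic Wasserstein barycenters. arXiv preprint.

Delalande, A. and Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172.

Katta, S., Parikh, H., Rudin, C., and Volfovsky, A. (2024). Interpretable causal inference for analyzing wearable, sensor, and distributional data. *AISTATS*. arXiv:2312.10569.

Kurisu, D., Zhou, Y., Otsu, T., and Müller, H.-G. (2024). Geodesic causal inference. arXiv preprint.

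Le Gouic, T., Paris, Q., Rigollet, P., and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *Journal of the European Mathematical Society*, 25.

Lin, Z., Kong, D., and Wang, L. (2023). Causal inference on distribution functions. *Journal of the Royal Statistical Society, Series B*, 85.

Loeper, G. (2006). Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *Journal de Mathématiques Pures et Appliquées*, 86.

Mendel, M. and Naor, A. (2013). Spectral calculus and Lipschitz extension for barycentric metric spaces. *Analysis and Geometry in Metric Spaces*, 1.

Nowak, P. W. (2007). Coarsely embeddable metric spaces without Property A. *Journal of Functional Analysis*, 252.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24.

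Song, Z. and Zhang, Z. (2026). Causal inference in metric spaces via distance profiles. arXiv:2610.33491.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338.

von Lindheim, J. (2023). Simple approximative algorithms for free-support Wasserstein barycenters. *Computational Optimization and Applications*, 85.

Wang, W., Slepčev, D., Basu, S., Ozolek, J. A., and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *International Journal of Computer Vision*, 101.

---

# Supplementary Materials

## A Proof of the Graph Encoding (Lemma 1)

**The islands.** Identify $V$ with $\{1,\dots,N\}$. Place vertex $v$ at
$$z_v=(v/N,\,v^2/N^2,\,v^3/N^3,\,0,\dots,0),$$
and draw each edge as a segment. No three of these points are collinear and no four are coplanar. Distinct edges therefore meet only at a common vertex.

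Split each edge at its midpoint into two closed half-edges, each belonging to the vertex it contains. Two half-edges that belong to different vertices and to different edges are disjoint. Their endpoints lie in $(2N^3)^{-1}\mathbb Z^d$. The distance between disjoint segments is a nonzero distance between two endpoints, between an endpoint and a line, or between two skew lines. By the usual determinant formulas, any two such half-edges are at least $c=N^{-a_0}$ apart, for an absolute constant $a_0\ge1$.

Set $T=N/\eta$ and $g=c/(3T+5)$. Delete from each edge the open interval of length $g$ centered at its midpoint. Let $I_v$ be what remains of the half-edges at $v$, and put $\rho_v(z)=\operatorname{dist}(z,I_v)/g$. Then:

1. Distinct islands are at least $g$ apart.
2. Islands of distinct nonadjacent vertices are at least $c\ge(2T+N)g$ apart.
3. No point has $\rho_v\le T+2$ for three different vertices.

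For the third property, among any three half-edges of different vertices, two belong to different edges, and $2(T+2)g<c$.

Let $\rho=\min_v\rho_v$, and let $\pi(z)$ be the first vertex attaining this minimum.

**The distributions.** Define $h>0$ by $\sqrt3\,h^{p-1}=\eta g^p$, which is possible because $p>1$. Divide each shortened half-edge into the fewest equal pieces of length at most $h$. Let $\mathcal Z$ be the set of all division points, including endpoints. Put
$$\theta=\frac1{|\mathcal Z|+1},\qquad\mu_v=\theta\Big(\delta_{z_v}+\sum_{z\in\mathcal Z}\delta_z\Big),\qquad s=g\theta^{1/p}.$$
Each of $g$, $h$, and $\theta$ is bounded below by a power of $\eta/N$ whose exponent depends only on $p$. Hence $s\ge(\eta/N)^{a_p}$ for a suitable $a_p$. It suffices to prove the lemma for this $s$, since contracting the construction toward the origin gives every smaller value.

A shortest path from $v$ to $v'$ traces a sequence of distinct points of $\mathcal Z$ from $z_v$ to $z_{v'}$. Moving mass $\theta$ from each point to the next transports $\mu_v$ to $\mu_{v'}$. Each edge contributes one step of length $g$. Its other steps have length at most $h$ and total length at most $\sqrt3$. The cost per edge is therefore at most
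$$\theta\big(g^p+\sqrt3\,h^{p-1}\big)=(1+\eta)s^p.$$
This proves the upper bound in (a).

**The two summaries.** For an edge $e=vv'$, let
$$\psi_e=\min\Big\{\rho_v,\ \rho_{v'},\ \big(T+2-\max(\rho_v,\rho_{v'})\big)_+\Big\}.$$
This function is $(1/g)$-Lipschitz. By property 3, it vanishes on every island, and the open sets $\{\psi_e>0\}$ are pairwise disjoint. Define
$$m(M)_v=\frac{M(\pi^{-1}(v))}{\theta}-|\mathcal Z\cap I_v|,\qquad b(M)_e=\Big(\frac1\theta\int\psi_e^p\,dM\Big)^{1/p}.$$
Then $m(\mu_v)=\mathbf 1_v$ and $b(\mu_v)=0$.

We claim that
$$\sum_e|\psi_e(z)-\psi_e(z')|\le|z-z'|/g.\tag{4}$$
This is immediate unless $\psi_e(z)>0$ and $\psi_f(z')>0$ for different edges $e$ and $f$. In that case the segment from $z$ to $z'$ contains a point where both functions vanish. Applying the Lipschitz bound on each side of that point gives (4).

Let $(Z,Z')$ be an optimal coupling of $M$ and $M'$. The reverse triangle inequality in $L^p$ and (4) give
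$$|b(M)-b(M')|_E^p\le\frac1\theta\,\mathbb E\sum_e|\psi_e(Z)-\psi_e(Z')|^p\le\frac{W^p(M,M')}{\theta g^p}=\bar W^p(M,M').$$
This proves (b).

**The crossing inequality.** Let $u$ be 1-Lipschitz and put $\psi=\sum_{e\in\partial u}\psi_e$. We claim that, for all $z,z'$,
$$|u(\pi(z))-u(\pi(z'))|^{1/p}\le\frac{|z-z'|}{g}+\psi(z)+\psi(z')+\eta\rho(z)+\eta\rho(z').\tag{5}$$
Write $v=\pi(z)$ and $v'=\pi(z')$, and assume $u(v)\ne u(v')$. The left side is at most $N=\eta T$, so we may also assume $\rho(z),\rho(z')\le T$.

If $v$ and $v'$ are nonadjacent, property 2 gives $|z-z'|/g\ge N$, and (5) follows.

Otherwise $e=vv'$ belongs to $\partial u$, and the left side is at most 1. We may assume $|z-z'|<g$. Then $\rho_v(z)\le\rho_{v'}(z)\le T+1$, so $\psi_e(z)\ge\min\{\rho_v(z),1\}$. Likewise, $\psi_e(z')\ge\min\{\rho_{v'}(z'),1\}$. Property 1 gives
$$\rho_v(z)+|z-z'|/g+\rho_{v'}(z')\ge1,$$
and (5) follows again.

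Evaluate (5) at $(Z,Z')$, take $L^p$ norms, and divide by $\theta^{1/p}$. The left side is at least $|\langle u,m(M)-m(M')\rangle|^{1/p}$. On the right, disjointness gives $\theta^{-1/p}\|\psi(Z)\|=|b(M)|_{\partial u}$. Every $\mu_v$ is supported on the islands, so $\theta^{-1/p}\|\rho(Z)\|\le R(M)$. The same statements hold for $Z'$, which proves (c).

Finally, apply (c) with $M=\mu_v$, $M'=\mu_{v'}$, and $u=\operatorname{dist}_\Gamma(v,\cdot)$ to get the lower bound in (a). ∎

## B Estimation Lower Bound Proofs

### B.1 Proof of the Random Cut (Lemma 2)

Set
$$q=2K,\qquad D=\lceil2q/\eta\rceil,\qquad r=\lceil1152D^2/\eta\rceil,\qquad V=(\mathbb Z/8D\mathbb Z)^r.$$
Then $\log|V|=r\log(8D)\le a_\eta K^2\log(2K)$. We regard $V$ as a subset of the torus $(\mathbb R/8D\mathbb Z)^r$ and represent coordinate differences in $(-4D,4D]$.

Join distinct vertices when $|v-v'|_\infty<q$. This graph is connected, and $Q_x=x+\{0,\dots,q-1\}^r$ is a clique containing $x$.

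**An auxiliary variable.** Draw independent uniform signs $\tau_1,\dots,\tau_r$. Set $\xi_j=\tau_j$ if the $j$th coordinates of all $K$ sampled vertices lie in the shifted window $X_j+\tau_j+\{0,\dots,q-1\}$. Otherwise set $\xi_j=0$. Define
$$Y=X+\xi/2,\qquad H=\{j:\xi_j\ne0\}.$$
The set $H$ is determined by $Y$, since it consists of the noninteger coordinates of $Y$. Different coordinates are independent throughout. We need two facts.

*First, given $(X,H)$, the variables $(\xi_j)_{j\in H}$ are independent uniform signs.* Indeed,
$$\mathbb P(\xi_j=1\mid X)=\mathbb P(\xi_j=-1\mid X)=\tfrac12(1-1/q)^K\ge\tfrac14.$$
This also shows that $|H|$ is binomial with mean at least $r/2$. Chebyshev's inequality gives $\mathbb P(|H|<r/4)\le4/r$.

*Second, given $(S,Y)$, the variables $(\xi_j)_{j\in H}$ are independent uniform signs.* For $j\in H$, the possible values of $(X_j,\tau_j)$ are $(Y_j-\frac12,1)$ and $(Y_j+\frac12,-1)$. Both require the sampled coordinates to lie in the intersection of the same two windows. Both have joint probability $(8D)^{-1}2^{-1}q^{-K}$ with those sampled coordinates.

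**The cut.** Draw $L$ uniformly from $[q,q+D]$, independently of everything else, and note that $L\le2D$. Let $U_0=\{v:|v-Y|_\infty\le L\}$. If $|H|<r/4$, put $U=\emptyset$. Otherwise put
$$U=\{v\in U_0:\langle v-Y,\xi\rangle>-|H|/4\}.$$

Condition on $(S,Y)$, and suppose $|H|\ge r/4$, since otherwise no edge is cut. Only vertices with $|v-Y|_\infty\le2D$ can belong to $U_0$. By the second fact and Chebyshev's inequality, every vertex satisfies
$$\mathbb P(v\in U_0\setminus U\mid S,Y)\le\frac{4D^2|H|}{(|H|/4)^2}\le\frac{256D^2}{r}.$$
The function $|\cdot-Y|_\infty$ changes by less than $q$ along an edge. An edge therefore belongs to $\partial U_0$ with conditional probability at most $q/D$. Hence
$$\mathbb P(e\in\partial U\mid S,Y)\le\frac qD+\frac{512D^2}{r}\le\eta.$$
Averaging over $Y$ gives the bound conditional on $S$. Also, $V_1\in U_0$ always, so
$$\mathbb P(V_1\notin U)\le\frac4r+\frac{256D^2}{r}\le\eta.$$

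Now condition on $(X,H)$, again with $|H|\ge r/4$. If $v\in U$, then $|v-X|_\infty\le3D$ and
$$\langle v-X,\xi\rangle=\langle v-Y,\xi\rangle+|H|/2>|H|/4.$$
By the first fact and Chebyshev's inequality,
$$\mathbb P(v\in U\mid X,H)\le\frac{9D^2|H|}{(|H|/4)^2}\le\frac{576D^2}{r}\le\frac\eta2.$$
Taking $v=X$ bounds $\mathbb P(X\in U)$. A union bound over the endpoints of $e$ gives $\mathbb P(e\in\partial U\mid X)\le\eta$. ∎

### B.2 Proof of the Minimax Bound (Theorem 1)

We choose $\eta\in(0,1/2]$ at the end, depending only on $p$, $C$, and $\varepsilon$. Take the graph from Lemma 2 and apply Lemma 1 with $s=\sigma/(1+\eta)$. The restriction on $s$ holds when $a$ is sufficiently large.

Let $\Pi_x$ be uniform on $\{\mu_v:v\in Q_x\}$. By Lemma 1(a), these members are distinct and $\operatorname{diam}\Pi_x\le(1+\eta)^{1/p}s<\sigma$.

Suppose the estimator has risk at most $(1-\varepsilon)\sigma^p$ at every $\Pi_x$. Take its random seed to be independent of $(X,S,U)$, and put
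$$M=\hat{\mathbb B}(\mu_{V_1},\dots,\mu_{V_K}),\qquad M'=\mathbb B[\Pi_X].$$
The risk bound, Assumption 1, and the triangle inequality give
$$\|\bar W(M,M')\|\le(1-\varepsilon)^{1/p}(1+\eta),\qquad\|\bar W(M,\mu_{V_1})\|\le4C,\qquad\|\bar W(M',\mu_X)\|\le4C.\tag{6}$$

*Neither distribution fills the gaps on the cut.* Given $S$ and the seed, $M$ is fixed and each edge is cut with probability at most $\eta$. Given $X$, the same is true for $M'$. By Lemma 1(b) and (6),
$$\mathbb E\,|b(M)|_{\partial U}^p\le\eta(4C)^p,\qquad\mathbb E\,|b(M')|_{\partial U}^p\le\eta(4C)^p.\tag{7}$$

*Their excess masses lie on opposite sides of the cut.* Parts (b) and (c) of Lemma 1 imply that, for every 1-Lipschitz $u$, every $v$, and every $G\in\mathcal P^+$,
$$|\langle u,m(G)-\mathbf 1_v\rangle|\le3^p\,\bar W^p(G,\mu_v).\tag{8}$$
By Lemma 2, the functions $v\mapsto\mathbb P(v\in U\mid S)$ and $v\mapsto\mathbb P(v\in U\mid X)$ are $\eta$-Lipschitz. Condition as above and apply (8) to these functions divided by $\eta$. With (6), this gives
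$$|\mathbb E\langle\mathbf 1_U,m(M)-\mathbf 1_{V_1}\rangle|\le\eta(12C)^p,\qquad|\mathbb E\langle\mathbf 1_U,m(M')-\mathbf 1_X\rangle|\le\eta(12C)^p.$$
Since $\mathbb P(V_1\in U)-\mathbb P(X\in U)\ge1-2\eta$, we obtain
$$\mathbb E\langle\mathbf 1_U,m(M)-m(M')\rangle\ge1-2\eta-2\eta(12C)^p.\tag{9}$$

Apply Lemma 1(c) with $u=\mathbf 1_U$ and take $L^p$ norms. By (6), (7), and (9),
$$\big(1-2\eta-2\eta(12C)^p\big)_+^{1/p}\le(1-\varepsilon)^{1/p}(1+\eta)+8C\eta^{1/p}+8C\eta.$$
As $\eta\to0$, the left side tends to 1 and the right side tends to $(1-\varepsilon)^{1/p}$. A sufficiently small $\eta$ gives a contradiction. ∎

### B.3 Proof of Corollary 1

For (a), suppose the risk is at most $(1-\varepsilon)(\operatorname{diam}\Pi)^p$ for every population. We show that Assumption 1 follows.

Taking $\Pi=\delta_F$ shows that $\hat{\mathbb B}(F,\dots,F)=F$ almost surely. Now fix a group $\mathbf F$ of diameter $\Delta$, and let $\Pi_0=K^{-1}\sum_i\delta_{F_i}$. A sample from $\Pi_0$ equals $\mathbf F$ with probability at least $K^{-K}$. It also equals $(F_1,\dots,F_1)$ with probability at least $K^{-K}$. With the norm taken over the seed, it follows that
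$$\|W(\hat{\mathbb B}(\mathbf F),\mathbb B[\Pi_0])\|\le K^K\Delta,\qquad W(F_1,\mathbb B[\Pi_0])\le K^K\Delta.$$
Hence $\|W(\hat{\mathbb B}(\mathbf F),F_1)\|\le2K^K\Delta$ for every group.

Draw a sample from any population $\Pi$, and let $F$ be any member. Then
$$W(\mathbb B[\Pi],F)\le\|W(\mathbb B[\Pi],\hat{\mathbb B})\|+\|W(\hat{\mathbb B},F_1)\|+\|W(F_1,F)\|\le4K^K\operatorname{diam}\Pi.$$
Assumption 1 therefore holds for every $\sigma$ with $C=4K^K$, contradicting Theorem 1.

For (b), define $\mathbb B[\Pi]=A(\mathbf G_0)$, where $\mathbf G_0$ minimizes $\mathbb E\,W^p(A(\mathbf F),A(\mathbf G_0))$ over the finitely many $K$-tuples of members of $\Pi$. Then $\mathbb B[\delta_F]=F$ and
$$\mathbb E\,W^p(A(\mathbf F),A(\mathbf G))\ge\mathbb E\,W^p(A(\mathbf F),\mathbb B[\Pi]).$$
Apply (a) with $\hat{\mathbb B}=A$. ∎

## C Stability Proofs

### C.1 Proof of the Chain Inequality (Lemma 3)

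Choose an integer $D$ with $(2/D)^{1/p}\le\delta$. Choose $0<\eta\le\delta$ with $6J^2\eta^{1/p}\le\delta$, and an integer $n\ge D/\eta$. Apply Lemma 1 to the hypercube $\{0,1\}^n$, with any admissible $s$.

Let $x'$ be $x$ with its first $D$ coordinates flipped, and set
$$P_x=\mu_x,\qquad P'_x=\mu_{x'},\qquad t=sD^{1/p}.$$
The stated distance bounds follow from Lemma 1(a).

Let $u_x(v)=\min\{\operatorname{dist}_\Gamma(x,v),D\}$. For an edge $e$, let $\ell(x,e)$ be the distance from $x$ to its nearer endpoint. Equivalently, $\ell(x,e)$ counts the coordinates that are constant along $e$ and differ from those of $x$. Then $\partial u_x=\{e:\ell(x,e)\le D-1\}$.

**Filling the relevant gaps causes instability.** Consider any map $x\mapsto M_x\in\mathcal P^+$, and define the random set of edges
$$O=\{e:\ \ell(x,e)\le D-1,\ \ \ell(y,e)=\ell(x,e)+1\}.$$
The coordinate in which $x$ and $y$ differ is uniform given $x$, and it is also uniform given $y$.

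Given $x$, an edge of $\partial u_x$ fails to lie in $O$ for only $\ell(x,e)+1\le D$ choices of that coordinate. Given $y$, an edge lies in $O$ only if $\ell(y,e)\le D$ and the coordinate is one of those counted by $\ell(y,e)$. Therefore
$$\mathbb P(e\in O\mid x)\ge1-\eta\quad(e\in\partial u_x),\qquad\mathbb P(e\in O\mid y)\le\eta\quad(e\in E).$$
By Minkowski's inequality and Lemma 1(b),
$$\begin{aligned}(1-\eta)^{1/p}\,\big\||b(M_x)|_{\partial u_x}\big\|&\le\big\||b(M_x)|_O\big\|\\&\le\big\||b(M_x)-b(M_y)|_E\big\|+\big\||b(M_y)|_O\big\|\\&\le\|\bar W(M_x,M_y)\|+\eta^{1/p}\|R(M_y)\|.\end{aligned}$$
Since $y$ is uniform and $\eta\le1/2$, it follows that
$$\big\||b(M_x)|_{\partial u_x}+\eta R(M_x)\big\|\le2\|\bar W(M_x,M_y)\|+3\eta^{1/p}\|R(M_x)\|.\tag{10}$$

**Summing along the chain.** Write
$$\beta_j=|b(M_{x,j})|_{\partial u_x}+\eta R(M_{x,j}),\qquad\mathcal L=\Big(\sum_{j=1}^J\|\bar W(M_{x,j-1},M_{x,j})\|^p\Big)^{1/p}.$$
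Then $\beta_0=\beta_J=0$. Telescoping and Lemma 1(c) give
$$D=\sum_{j=1}^J\langle u_x,m(M_{x,j})-m(M_{x,j-1})\rangle\le\sum_{j=1}^J\big(\bar W(M_{x,j-1},M_{x,j})+\beta_{j-1}+\beta_j\big)^p.$$
Taking expectations and applying Minkowski's inequality yields
$$D^{1/p}\le\mathcal L+2\sum_{j=1}^{J-1}\|\beta_j\|.$$
Also, $\|R(M_{x,j})\|\le\|\bar W(M_{x,j},P_x)\|\le J\mathcal L$. Substituting (10), we find
$$D^{1/p}\le\big(1+6J^2\eta^{1/p}\big)\mathcal L+4\sum_{j=1}^{J-1}\|\bar W(M_{x,j},M_{y,j})\|.$$
Multiplying by $s$ proves (3). ∎

### C.2 Proof of the Influence Characterization (Theorem 2)

Suppose $\sum_ic_i^p\ge1$, and put $\alpha_i=c_i^p/\sum_jc_j^p\le c_i^p$. By (1), the rule $A(\mathbf F)=\sum_i\alpha_iF_i$ satisfies
$$W(A(\mathbf F),A(\mathbf G))\le\Big(\sum_ic_i^pW^p(F_i,G_i)\Big)^{1/p}\le\sum_ic_iW(F_i,G_i).$$

Conversely, suppose $A$ satisfies the stated bound. Apply Lemma 3 with $J=K$ and
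$$M_{x,j}=A(\underbrace{P'_x,\dots,P'_x}_{j},\underbrace{P_x,\dots,P_x}_{K-j}).$$
The endpoints are correct because $A(F,\dots,F)=F$. Step $j$ has length at most $c_j(1+\delta)t$, and $W(M_{x,j},M_{y,j})\le\delta t\sum_ic_i$. Inequality (3) becomes
$$1\le(1+\delta)^2\Big(\sum_ic_i^p\Big)^{1/p}+4K\delta\sum_ic_i.$$
Letting $\delta\to0$ gives $\sum_ic_i^p\ge1$. ∎

### C.3 Proof of the Fit Threshold (Theorem 3)

It suffices to treat small $\delta$. Apply Lemma 3 with $J=2$. Let $k=\lfloor K/2\rfloor$, and let $\mathbf F^x$ consist of $k$ copies of $P_x$ followed by $K-k$ copies of $P'_x$. Put $M_x=A(\mathbf F^x)$ and $\Delta_x=W(P_x,P'_x)$.

Consider the point a fraction $(K-k)/K$ of the way along a geodesic from $P_x$ to $P'_x$. Its total squared distance to the group is $k(K-k)\Delta_x^2/K$. Since $k\le K-k$, the fit guarantee implies
$$W^2(P_x,M_x)+W^2(M_x,P'_x)\le\kappa\,\frac{K-k}{K}\,\Delta_x^2=\frac{\kappa}{\kappa_K}\,\Delta_x^2.$$
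By (3), some neighboring pair $x,y$ satisfies
$$W(M_x,M_y)\ge\frac t4\Big(1-(1+\delta)^2\sqrt{\kappa/\kappa_K}\Big).$$
Since $\Delta_x\le(1+\delta)t$, this is at least $(1-\sqrt{\kappa/\kappa_K})\Delta_x/5$ when $\delta$ is small. Corresponding members of $\mathbf F^x$ and $\mathbf F^y$ are within $\delta t\le\delta\Delta_x$ of each other. These two groups prove the first claim.

The stability of pooling follows from (1). For its fit ratio, take any $M$ and glue optimal couplings to obtain $Z\sim M$ and $Z_i\sim F_i$ on one probability space. By (1) and the variance identity in $\mathbb R^d$,
$$\sum_iW^2\Big(F_i,\frac1K\sum_jF_j\Big)\le\frac1K\sum_{i,j}\mathbb E|Z_i-Z_j|^2\le2\sum_i\mathbb E|Z_i-Z|^2=2\sum_iW^2(F_i,M).\qquad∎$$

### C.4 Proof of Corollary 2

For (a), let $L$ be the product of the two Lipschitz constants. The rule $A(\mathbf F)=\Psi(K^{-1}\sum_i\Phi(F_i))$ satisfies the bound in Theorem 2 with $c_i=L/K$. That theorem gives $L^pK^{1-p}\ge1$, which fails for large $K$.

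For (b), apply Lemma 3 and draw $(Z,Z')$ from $\gamma_{P_x,P'_x}$. Let $M_{x,j}$ be the law of $(1-j/J)Z+(j/J)Z'$. Each step has length at most $C(1+\delta)t/J$. The interpolation map from $\mathbb R^{2d}$ to $\mathbb R^d$ is 1-Lipschitz, so $W(M_{x,j},M_{y,j})\le2C\delta t$. Inequality (3) gives
$$1\le(1+\delta)^2CJ^{1/p-1}+8JC\delta.$$
Letting $\delta\to0$ and then $J\to\infty$ gives a contradiction. ∎
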